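# AN APPROXIMATION SCHEME FOR THE DISCRETE PIECEWISE MONOTONIC PROBLEM UNDER EVERY SYMMETRIC NORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $n$ rational data values be approximated by a sequence with at most a given number of monotonic sections. We compute a list of such sequences that contains, for every symmetric norm, a member whose error is within a factor $1+\varepsilon$ of the least possible. The time is $n^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ times a polynomial in the input length. The exact problem is NP-hard for explicitly given symmetric norms, and under the Exponential Time Hypothesis our exponent is optimal apart from the logarithm. The scheme extends to a bound on the sign changes in divided differences of any fixed order, provided that the mesh ratio is polynomially bounded. It rests on a new approximation theorem for paths with many criteria.

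## 1. INTRODUCTION

Let $\phi\in\mathbb R^n$ be a vector of inexact measurements, taken at abscissae $x_1<\dots<x_n$. For $y\in\mathbb R^n$ we write $y^{(k)}_i$ for the divided difference of $y$ on $x_i,\dots,x_{i+k}$. Thus $y^{(0)}=y$ and

$$(1.1)\qquad y^{(k)}_{i+1}-y^{(k)}_i=(x_{i+k+1}-x_i)\,y^{(k+1)}_i .$$

Given integers $1\le r<n$ and $0\le q\le n$, let $S$ be the set of vectors $y$ for which the sequence $1,y^{(r)}_1,\dots,y^{(r)}_{n-r}$ changes sign at most $q$ times, zeros being ignored. Cullinan and Powell [5] proposed to smooth the data by solving the problem

$$(1.2)\qquad \text{minimize } \Phi(\phi-y)\quad\text{subject to } y\in S,$$

where $\Phi$ measures the size of the errors. For $r=1$ this is the piecewise monotonic problem, with at most $q+1$ sections. Since $q$ is part of the input, the number of ways to place the sign changes can be exponential in $n$.

It is natural to ask for which $\Phi$ the problem is tractable. Demetriou and Powell [8] solved the least squares case with $r=1$ by dynamic programming. Demetriou [6] showed that the underlying monotonic calculation remains valid for $\Phi(e)=\sum_i h(e_i)$ with $h$ strictly convex, and in [7] he solved the piecewise monotonic problem for these functions. For $r=2$ there are methods for the least squares and maximum norms [9, 4]. In all these cases the errors of a section can be summarized by one number.

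Separability is, however, a stronger assumption than the equal treatment of the measurements, which requires only that $\Phi$ be invariant under permutations. We call a norm *symmetric* if it is invariant under permutations and sign changes of the components. Examples are the sum of the $m$ largest absolute errors, the ordered weighted $\ell_1$ norms, and maxima of such norms. Jaeckel's rank dispersions [13] are further examples of convex, permutation invariant functions. For such objectives the cost of the errors in one section depends on the errors in all the others.

We show that (1.2) can be solved approximately for all these objectives at once. Let $t_m(u)$ be the sum of the $m$ largest components of $u$. We write $u\prec v$, and say that $v$ *majorizes* $u$, if $t_m(u)\le t_m(v)$ for all $m$, with equality for $m=n$. In this case $u$ is a convex combination of permutations of $v$, so $\Phi(u)\le\Phi(v)$ for every convex, permutation invariant $\Phi$ [14]. We construct a list $L\subset S$ such that for every $y\in S$ there are $\hat y\in L$ and $c\in\mathbb R$ with

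$$(1.3)\qquad \phi-\hat y-c\mathbf 1\ \prec\ (1+\varepsilon)(\phi-y),$$

where $\mathbf 1=(1,\dots,1)$. For rational data and fixed $\varepsilon$, the construction takes polynomial time when $r=1$. It also does so for each fixed $r\ge2$, provided that the mesh ratio

$$\rho=(x_n-x_1)\big/\min_i\,(x_{i+1}-x_i)$$

is polynomially bounded. The constants are large, and no claim of practical efficiency is made.

Approximate majorization as a means of simultaneous optimization appears in Goel and Meyerson [10], and lists that serve a whole class of norms are studied in [11]. Chakrabarty and Swamy [2] showed that a symmetric norm can be controlled through $O(\log n)$ sums $t_m$, whose thresholds can be enumerated. We use their idea to reduce (1.2) to a path problem with $d=O(\log n)$ additive criteria, for fixed $\varepsilon$.

The difficulty lies in this path problem. On a graph of size $N$, the classical rounding schemes [17, 15] take time $(N/\varepsilon)^{O(d)}$, which is not polynomial here. The closest work known to us is that of Chen, Li, Rabani and Zhang [3], who minimize a symmetric norm of the arc lengths of a path and obtain a factor $O(\log\log N)$ in polynomial time. Our main tool is an algorithm whose dependence on $d$ is only $(1/\varepsilon)^{O(d)}$. It also gives the factor $1+\varepsilon$ for their problem.

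The path algorithm is Theorem 1 of §2. In §3 we prove (1.3) as Theorem 2 and deduce the approximation schemes. In §4 we show that, already for $r=1$, the exact problem is NP-hard, and that a list that serves all symmetric norms may need $n^{\Omega(\varepsilon^{-1/2})}$ members. Under the Exponential Time Hypothesis, an exponent of this order is needed even when a single norm is given.

## 2. PATHS WITH MANY CRITERIA

Consider an acyclic directed graph with at most $N$ vertices and at most $N$ arcs. Each arc $a$ carries a vector $g(a)$ of $d$ nonnegative rational weights, and $b$ is the total binary length of these weights. For a path $P$, possibly empty, $g(P)$ is the sum over its arcs. Let $R\ge2$ be an integer.

A *$(g,R)$-cover* is a list of paths with the following property. For every path $P$ with $\|g(P)\|_1\le Rd$, the list contains a path $P'$ with the same endpoints such that

$$\|g(P')-g(P)\|_\infty\le1 .$$

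A cover serves all pairs of endpoints, which is important in the recursion below. The first lemma is the usual rounding procedure.

**Lemma 1.** *Let $Q$ be a set of paths and let $J$ be a positive integer. In time polynomial in $N$, $b$, $|Q|$ and $(20JR)^d$ one can compute a list, with at most $(20JR)^d$ paths for each pair of endpoints, that has the following property. If $P$ is a concatenation of at most $J$ members of $Q$ and $\|g(P)\|_1\le(R+1)d$, then some listed path $P'$ with the same endpoints satisfies $\|g(P')-g(P)\|_\infty\le\frac14$.*

*Proof.* Give each $Z\in Q$ the signature $\lfloor 4Jg(Z)\rfloor\in\mathbb Z^d$, and give a concatenation the sum of the signatures of its members. A concatenation of at most $J$ members with signature $\sigma$ has its weight vector in $\sigma/(4J)+[0,\frac14]^d$. Hence it suffices to keep one concatenation for each pair of endpoints and each attainable signature with $\|\sigma\|_1\le4J(R+1)d$. The number of these signatures is at most

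$$\binom{4J(R+1)d+d}{d}\le(20JR)^d .$$

Signatures are nonnegative, so the initial parts of such a concatenation obey the same bound. Therefore the representatives can be found by dynamic programming in $J$ rounds, each of which appends at most one member of $Q$. $\square$

If we take $Q$ to be the set of arcs, then $J$ is of order $N$, which is too expensive unless $d$ is bounded. We construct instead a set $Q$ for which $J=O(R^2)$ suffices, using covers with half as many criteria.

Let $d\ge16$ be a power of two, and put

$$(2.1)\qquad T=2^{23}R^2,\qquad \eta=2^{-12}/T,\qquad R'=2^{14}R .$$

Divide $\{1,\dots,d\}$ into $d/8$ fixed groups of eight indices. Let $F$ be any set of at most $d/8$ indices, and let $w\in[-\frac14,\frac14]^d$ be any vector whose components are multiples of $\eta$. We write $u_+=\max(u,0)$ and define a new weighting $g_{F,w}$ with the following components:

(a) $\eta^{-1}g_j$, for each $j\in F$;

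(b) $\eta^{-1}\sum_{j\in G\setminus F}g_j$, for each group $G$;

(c) $(\eta d)^{-1}\sum_{j\notin F}(w_j)_+\,g_j$ and $(\eta d)^{-1}\sum_{j\notin F}(-w_j)_+\,g_j$.

There are at most $d/4+2\le d/2$ components, and we append zeros so that there are exactly $d/2$. They are nonnegative, and every path $P$ satisfies

$$(2.2)\qquad \|g_{F,w}(P)\|_1\le2\eta^{-1}\|g(P)\|_1 .$$

The number of pairs $(F,w)$ is at most $(2/\eta)^d$.

In the next proof a path is replaced piece by piece. The components (b) keep each new error small. The components (c) make it nearly orthogonal to the accumulated error, a device familiar from Blackwell's approachability theorem [1]. Consequently only a few criteria can drift far, and these are then held by (a).

**Lemma 2.** *Let $Q$ contain all single arcs and a $(g_{F,w},R')$-cover for every pair $(F,w)$. If $\|g(P)\|_1\le Rd$, then there is a concatenation $P''$ of at most $2T$ members of $Q$, with the endpoints of $P$, such that $\|g(P'')-g(P)\|_\infty\le\frac34$.*

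*Proof.* Write $P=P_1a_1P_2a_2\cdots P_Ta_T$, where each $a_t$ is an arc or is empty, and

$$(2.3)\qquad \|g(P_t)\|_1\le Rd/T .$$

To do so, let $P_t$ be the longest initial part of the remaining path that satisfies (2.3), and let $a_t$ be the next arc, if there is one. In that case $\|g(P_ta_t)\|_1>Rd/T$, so $T$ steps exhaust $P$.

We choose replacements $P'_1,\dots,P'_T$ in turn, together with vectors $z^0=0,z^1,\dots,z^T$ in $\mathbb R^d$ that satisfy

$$(2.4)\qquad \|z^t\|_2^2\le\frac{td}{256\,T}.$$

Suppose that $z^{t-1}$ is available, and let

$$F=F_t=\{j:\ |z^{t-1}_j|>\tfrac14\}\ \cup\ \{j:\ g_j(P_t)>16R/T\}.$$

By (2.4) and (2.3), each of the two sets has at most $d/16$ elements. Put $w_j=0$ for $j\in F$. For $j\notin F$, let $w_j$ be $z_j^{t-1}$ rounded towards zero to a multiple of $\eta$. Then $(F,w)$ is one of the pairs above, and (2.1)–(2.3) give

$$\|g_{F,w}(P_t)\|_1\le2^{13}Rd=R'\cdot d/2 .$$

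Hence $Q$ contains a path $P'_t$, with the endpoints of $P_t$, for which every component of $g_{F,w}(P'_t)-g_{F,w}(P_t)$ has modulus at most one.

Define $\delta_j=g_j(P'_t)-g_j(P_t)$ for $j\notin F$ and $\delta_j=0$ for $j\in F$, and put $z^t=z^{t-1}+\delta$. For each group $G$, the sum of $g_j(P_t)$ over $G\setminus F$ is at most $128R/T$. By (b), the corresponding sum for $P'_t$ is at most $128R/T+\eta$. As all terms are nonnegative,

$$(2.5)\qquad \|\delta\|_\infty\le129R/T\le\tfrac14 .$$

By (c) we have $|w\cdot\delta|\le2\eta d$, and therefore $|z^{t-1}\cdot\delta|\le3\eta d$. It follows that

$$\|z^t\|_2^2-\|z^{t-1}\|_2^2\le6\eta d+d\Big(\frac{129R}{T}\Big)^2=\frac dT\Big(\frac6{2^{12}}+\frac{129^2}{2^{23}}\Big)\le\frac d{256\,T},$$

which maintains (2.4).

Let $P''=P'_1a_1\cdots P'_Ta_T$, and fix $j$. The steps with $j\notin F_t$ contribute $z^T_j$ to $g_j(P'')-g_j(P)$. The $j$th component of $z$ changes only when its modulus is at most $\frac14$, so (2.5) gives $|z_j^T|\le\frac12$. By (a), each step with $j\in F_t$ contributes at most $\eta$ in modulus. The total error is thus at most $\frac12+T\eta\le\frac34$. $\square$

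The choices of $F$ and $w$ in this proof depend on the unknown path. The algorithm does not have to find them, because $Q$ contains the covers for all choices.

**Theorem 1.** *A $(g,R)$-cover can be computed deterministically in time $R^{O(d)}(Nb)^{O(1)}$, where the implied constants are absolute.*

*Proof.* By appending zero weights we may assume that $d$ is a power of two. If $d\le8$, apply Lemma 1 with $Q$ the set of arcs and $J=N$.

If $d\ge16$, compute recursively a $(g_{F,w},R')$-cover for every $(F,w)$, form $Q$ as in Lemma 2, and apply Lemma 1 with $J=2T$. Let $\|g(P)\|_1\le Rd$. The path $P''$ of Lemma 2 satisfies $\|g(P'')\|_1\le(R+1)d$. Hence a listed path with the same endpoints has weights within $\frac14$ of $g(P'')$, and so within one of $g(P)$. The list is therefore a cover.

At depth $i$ of the recursion the parameters are $d_i=2^{-i}d$ and $R_i=2^{14i}R$, so that

$$(2.6)\qquad \sum_i d_i\log_2R_i\le d\sum_{i\ge0}2^{-i}(\log_2R+14i)=O(d\log R).$$

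A call at depth $i$ makes $R_i^{O(d_i)}$ recursive calls. By (2.6) there are $R^{O(d)}$ calls in all. Each call returns at most $R_i^{O(d_i)}N^{O(1)}$ paths, which is $R^{O(d)}N^{O(1)}$ by (2.6). If the weights are written over a common denominator, then passing from depth $i$ to depth $i+1$ adds $O(\log(R_id))$ bits to each. Thus, by Lemma 1, the work done within each call is $R^{O(d)}(Nb)^{O(1)}$. $\square$

## 3. THE NEARLY BEST APPROXIMATIONS

In this section $r$ is fixed, and implied constants may depend on it. The abscissae, the data and $\varepsilon\in(0,\frac12]$ are rational, with total binary length $B$. We rescale the abscissae so that $x_n-x_1=1$, which changes neither $S$ nor $\rho$. Then (1.1) gives

$$(3.1)\qquad |e^{(k)}_i|\le(2\rho)^k\|e\|_\infty,\qquad e\in\mathbb R^n .$$

Two lemmas prepare the use of Theorem 1. The first represents the members of $S$ by paths, and the second supplies the criteria.

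**Lemma 3.** *Let $0<\delta\le E$ be rational. There is an acyclic graph of size $(n\rho^{r-1}E/\delta)^{O(1)}$, consisting of a source and $n$ successive layers, whose arcs carry rational labels and which has the following properties. Call a path from the source to the last layer complete, and let $\ell\in\mathbb R^n$ denote its sequence of labels.*

(i) *If $y\in S$ and $\|\phi-y\|_\infty\le E$, then some complete path satisfies $\|\phi-y-\ell\|_\infty\le\delta$.*

(ii) *Every complete path determines a vector $\hat y\in S$ with $\|\phi-\hat y-\ell\|_\infty\le\delta$.*

*The graph and $\hat y$ can be computed in time polynomial in this size bound and in the binary length of the input.*

*Proof.* Put $\gamma=\delta/(3n)^{r-1}$. A vertex of layer $i$ consists of a counter $\kappa_i\in\{0,\dots,q\}$ and of multiples $a_i^k$ of $\gamma$, for $0\le k\le\min(r-1,n-i)$, such that

$$|a^k_i-\phi^{(k)}_i|\le(2\rho)^kE+\gamma .$$

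The source is joined to every vertex of the first layer. A vertex of layer $i$ is joined to a vertex of layer $i+1$ if $\kappa_i\le\kappa_{i+1}$ and

$$(3.2)\qquad |a^k_{i+1}-a^k_i-(x_{i+k+1}-x_i)a^{k+1}_i|\le2\gamma\quad\text{for }0\le k\le\min(r-2,\,n-i-1),$$

$$(3.3)\qquad (-1)^{\kappa_{i+1}}(a^{r-1}_{i+1}-a^{r-1}_i)\ge0\quad\text{if } i\le n-r .$$

An arc that enters a vertex of layer $i$ has the label $\phi_i-a^0_i$. The bound on the size follows by counting the choices of the $a_i^k$.

A vector $y$ belongs to $S$ if and only if there are nondecreasing counters in $\{0,\dots,q\}$ with $(-1)^{\kappa_{i+1}}y_i^{(r)}\ge0$ for all $i\le n-r$. For (i), take these counters and put $a_i^k=\gamma\lfloor y_i^{(k)}/\gamma\rfloor$. By (3.1) these numbers define vertices. Condition (3.2) follows from (1.1), and (3.3) holds because rounding down preserves weak inequalities. Each label differs from $\phi_i-y_i$ by less than $\gamma\le\delta$.

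For (ii), use (1.1) to define $\hat y$ by the conditions $\hat y^{(r-1)}_i=a_i^{r-1}$ for $i\le n-r+1$, and $\hat y^{(k)}_1=a^k_1$ for $k\le r-2$. Then $\hat y\in S$ by (3.3). The numbers $\xi_k=\max_i|\hat y^{(k)}_i-a^k_i|$ satisfy $\xi_{r-1}=0$ and, by (3.2), $\xi_k\le n(2\gamma+\xi_{k+1})$. Hence $\xi_0\le(3n)^{r-1}\gamma=\delta$. $\square$

We denote the mean of the components of $u$ by $\bar u$. If $\bar e=0$, then $t_m(e)$ is a nonnegative concave function of $m$ that vanishes at $0$ and $n$. Its maximum is $M=\sum_i(e_i)_+=\sum_i(-e_i)_+\ge\|e\|_\infty$. Consequently

$$(3.4)\qquad t_m(e)\ge\frac mn\,M\quad\text{and}\quad t_{n-m}(e)=t_m(-e),\qquad 1\le m\le n/2 .$$

The next lemma adapts the enumeration of thresholds in [2]. It also uses the familiar fact that $O(s)$ tangents approximate a concave function of bounded slope on a bounded interval to within $O(s^{-2})$; cf. [16].

**Lemma 4.** *Let $E>0$ be rational, let $s\ge2$ be an integer, and put $\tau=s^{-2}$ and $d=10s\lfloor\log_2n\rfloor+2$. There is an explicit family $\Psi$ of $n^{O(s\log s)}$ maps $\psi:\mathbb R\to[0,\infty)^d$, whose components are piecewise linear with Lipschitz constant at most $4n/E$, that has the following property. If $\bar e=0$ and $E/2\le\|e\|_\infty\le E$, then there is a $\psi\in\Psi$ such that $\|\sum_i\psi(e_i)\|_\infty\le8$ and, for every $u\in\mathbb R^n$,*

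$$(3.5)\qquad \Big\|\sum_i\psi(u_i)-\sum_i\psi(e_i)\Big\|_\infty\le\tau\quad\text{implies}\quad u-\bar u\mathbf 1\prec(1+10\tau)e .$$

*Proof.* We construct $\psi$ from $e$, and afterwards we count the possible outcomes. Let $\theta_1\ge\dots\ge\theta_n$ be the components of $e$, and put $A_m=t_m(e)$. The ratio $A_m/m$ is nonincreasing, and by (3.4) it lies in $[E/(2n),E]$ for $m\le n/2$.

For each power of two $p$ with $1\le p\le n/2$, let $I_p=\{m:\ p\le m<2p,\ m\le n/2\}$. Let $\sigma_p$ be the number of the form $2^{-k}E$, with $k$ an integer, that satisfies $\sigma_p\le A_p/p<2\sigma_p$. Then $E/(4n)<\sigma_p\le E$. For $m\in I_p$, concavity and the relations $-A_m/(n-m)\le\theta_m\le A_m/m$ give

$$(3.6)\qquad A_m\ge\frac{n-m}{n-p}A_p\ge\tfrac12p\sigma_p,\qquad |\theta_m|\le A_m/m<2\sigma_p .$$

Classify the indices $m\in I_p$ by the pair

$$\big(\lfloor s(m-p)/p\rfloor,\ \lfloor s\theta_m/\sigma_p\rfloor\big).$$

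Both entries are monotonic in $m$, and they take at most $s$ and $4s$ values respectively, so there are at most $5s$ classes. For each class, let $l$ be its least index, and let $\theta$ be $\theta_l$ rounded up to a multiple of $\tau\sigma_p$. We give $\psi$ the component

$$v\mapsto(v-\theta)_+/(p\sigma_p).$$

Its sum over the components of $e$ is at most $(A_l-l\theta_l)/(p\sigma_p)\le8$, by (3.6). For $m$ in the class we have $\theta\ge\theta_m$, and hence

$$(3.7)\qquad m\theta+\sum_i(e_i-\theta)_+-A_m=\sum_{i\le m}(\theta-\theta_i)_+\le m\tau\sigma_p+(m-l)(\theta_l-\theta_m)\le3\tau p\sigma_p .$$

We also include the components that this construction gives for $-e$, composed with $v\mapsto-v$. Finally we include $v_+/\mu$ and $(-v)_+/\mu$, where $\mu/E$ is an integral power of two and $\mu\le M<2\mu$. Thus $E/2\le\mu\le nE$, and the sums of these two components are less than two. By repeating components if necessary, we use exactly $5s$ thresholds for each $p$ and each sign, which makes $d$ components. The Lipschitz bound follows from the lower bounds on $\sigma_p$ and $\mu$.

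Suppose that $u$ satisfies the hypothesis of (3.5). Let $m\in I_p$, and let $\theta$ be the threshold of its class. By (3.7) and (3.6),

$$t_m(u)\le m\theta+\sum_i(u_i-\theta)_+\le A_m+4\tau p\sigma_p\le(1+8\tau)A_m .$$

The last two components give $n|\bar u|\le2\tau M$, so $m|\bar u|\le2\tau A_m$ by (3.4). Hence $t_m(u-\bar u\mathbf 1)\le(1+10\tau)t_m(e)$ for $m\le n/2$. The same argument for $-u$ and $-e$, with the identity in (3.4), covers $n/2<m<n$. Both vectors have sum zero, so (3.5) follows.

It remains to count. For each sign, $(\sigma_p)$ is a monotonic sequence of $O(\log n)$ terms drawn from $O(\log n)$ values, so it has $n^{O(1)}$ possibilities. There are $O(\log n)$ possibilities for $\mu$. Each threshold is one of the $4s^2+1$ multiples of $\tau\sigma_p$ in $[-2\sigma_p,2\sigma_p]$. We let $\Psi$ consist of all these choices, whose number is $n^{O(1)}(4s^2+1)^{d}=n^{O(s\log s)}$. $\square$

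We can now prove the main result.

**Theorem 2.** *Let $r\ge1$ be fixed. Given rational data, $q$ and $\varepsilon\in(0,\frac12]$, one can compute deterministically, in time*

$$(3.8)\qquad n^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}\,(B\rho^{r-1})^{O(1)},$$

*a list $L\subset S$ such that for every $y\in S$ there are $\hat y\in L$ and $c\in\mathbb R$ that satisfy (1.3). In particular, every convex, permutation invariant function $\Phi$ satisfies*

$$(3.9)\qquad \min_{\hat y\in L}\ \inf_{c\in\mathbb R}\Phi(\phi-\hat y-c\mathbf 1)\ \le\ \inf_{y\in S}\Phi\big((1+\varepsilon)(\phi-y)\big).$$

*Proof.* If $\phi\in S$, take $L=\{\phi\}$, since a constant vector is majorized by every vector with the same sum. Otherwise put

$$E_0=(2\rho)^{-r}\min\{|\phi^{(r)}_i|:\ \phi^{(r)}_i\ne0\},\qquad E_1=n\|\phi-\bar\phi\mathbf 1\|_\infty,$$

and let $s=\lceil(10/\varepsilon)^{1/2}\rceil$, $\tau=s^{-2}$ and $R=17s^2$.

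The list $L$ contains the zero vector and the following further members. For each integral power of two $E\in[E_0,2E_1]$, form the graph of Lemma 3 with $\delta=\tau E/(16n^2)$. For each $\psi$ of Lemma 4, give an arc with label $v$ the weight $g=2\psi(v)/\tau$, and compute a $(g,R)$-cover. For each complete path in the cover, include its vector $\hat y$ in $L$.

There are $B^{O(1)}$ values of $E$, and each graph has size $(ns\rho^{r-1})^{O(1)}$. Both $|\Psi|$ and $R^{O(d)}$ are $n^{O(s\log s)}$. Thus Theorem 1 gives the bound (3.8).

Now let $y\in S$. Adding a constant to $y$ preserves membership of $S$ and affects only $c$ in (1.3). We may therefore assume that $e=\phi-y$ has mean zero. Note that then $\alpha e\prec\alpha'e$ whenever $0\le\alpha\le\alpha'$.

Since $\phi\notin S$, there is an $i$ with $\phi^{(r)}_i\ne0$ and $\phi^{(r)}_iy^{(r)}_i\le0$. Hence $|e_i^{(r)}|\ge|\phi_i^{(r)}|$, and (3.1) gives $\|e\|_\infty\ge E_0$. If $\|e\|_\infty\ge E_1$, then for $m\le n/2$ and either choice of sign, (3.4) gives

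$$t_m\big(\pm(\phi-\bar\phi\mathbf 1)\big)\le\frac mnE_1\le t_m(\pm e).$$

Thus $\phi-\bar\phi\mathbf 1\prec e$, and (1.3) holds with $\hat y=0$.

In the remaining case, one of the values of $E$ satisfies $E/2\le\|e\|_\infty\le E$. Let $\psi$ be the map that Lemma 4 provides for $e$. Changing $n$ arguments by at most $\delta$ each changes any component of $\sum_i\psi(\cdot)$ by at most $4n^2\delta/E=\tau/4$. Hence the path $P$ of Lemma 3(i) satisfies

$$\|g(P)\|_\infty\le2(8+\tau/4)/\tau\le R .$$

The cover therefore contains a complete path $P'$ such that the sums of $\psi$ over the labels of $P'$ and of $P$ differ by at most $\tau/2$ in each component. Let $\hat y\in L$ be the vector of $P'$, and put $u=\phi-\hat y$. Then

$$\Big\|\sum_i\psi(u_i)-\sum_i\psi(e_i)\Big\|_\infty\le\frac\tau4+\frac\tau2+\frac\tau4=\tau .$$

As $10\tau\le\varepsilon$, Lemma 4 gives (1.3) with $c=\bar u$. Inequality (3.9) follows from the property of majorization stated in §1. $\square$

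The vectors $\hat y+c\mathbf 1$ belong to $S$. Thus, once $L$ is known, a convex, permutation invariant objective requires only one minimization in a single variable for each member. If the objective is also positively homogeneous of degree $p$, then (3.9) gives the factor $(1+\varepsilon)^p$. For symmetric norms the constants $c$ can be listed in advance too.

**Corollary 1.** *Under the assumptions of Theorem 2, one can compute in time (3.8) a list $L'\subset S$ such that every symmetric norm satisfies*

$$\min_{y\in L'}\|\phi-y\|\le(1+\varepsilon)\min_{y\in S}\|\phi-y\| .$$

*For a given norm, a suitable member is found by $|L'|$ evaluations of that norm.*

*Proof.* Apply Theorem 2 with $\varepsilon/3$. For $\hat y\in L$, put $u=\phi-\hat y$ and $\alpha=n^{-1}\sum_i|u_i-\bar u|$. If $\alpha=0$, the constant $c=\bar u$ gives zero error. Otherwise, averaging over permutations shows that every symmetric norm and every $c$ satisfy

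$$\|u-c\mathbf 1\|\ge\|\mathbf 1\|\,n^{-1}\sum_i|u_i-c|\ge\tfrac12\alpha\|\mathbf 1\| .$$

A symmetric norm is nondecreasing in the moduli of the components. Hence a best $c$ lies in $[\min u_i,\max u_i]$, an interval of length at most $n\alpha$. A grid of spacing $\varepsilon\alpha/6$ on this interval has $O(n/\varepsilon)$ points, and by the triangle inequality one of them is best to within a factor $1+\varepsilon/3$. Let $L'$ consist of the corresponding vectors $\hat y+c\mathbf 1$, and note that $(1+\varepsilon/3)^2\le1+\varepsilon$. $\square$

The same tools apply to the path problem of [3].

**Corollary 2.** *Let a directed graph with $\nu\ge2$ vertices and nonnegative rational arc lengths be given, together with an origin, a destination that can be reached from it, and $\varepsilon\in(0,\frac12]$. Associate with each simple path between the two the vector of its arc lengths, padded with zeros to $\nu$ components. In time $\nu^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$ times a polynomial in the input length, one can list paths among which, for every symmetric norm, there is one whose norm is at most $1+\varepsilon$ times the least.*

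*Proof.* We list an ordinary shortest path, which deals with the case of a zero vector. Add a loop of length zero at each vertex, and unfold the graph into an acyclic graph of $\nu$ steps. Take $s$ and $\tau$ as in the proof of Theorem 2, and put $n=2\nu$. For each positive arc length $E$ and each $\psi$ of Lemma 4, give an arc of length $v$ the weight $g=(\psi(v)+\psi(-v))/\tau$, and compute a $(g,8s^2)$-cover.

If a path has the vector $a\ne0$, apply Lemma 4 to $e=(a,-a)$ with $E=\|a\|_\infty$. One of the covers contains a walk from the origin to the destination whose vector $a'$ satisfies $(a',-a')\prec(1+\varepsilon)(a,-a)$. Thus $t_m(a')\le(1+\varepsilon)t_m(a)$ for $m\le\nu$. By Ky Fan's dominance theorem [14], these inequalities between nonnegative vectors imply $\|a'\|\le(1+\varepsilon)\|a\|$ for every symmetric norm. Erasing cycles from the walk does not increase its norm. $\square$

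## 4. THE DEPENDENCE ON THE ACCURACY

In this section $r=1$ and $x_i=i$. We consider symmetric norms of the form

$$(4.1)\qquad \|e\|=\max_j\ t_{m_j}(|e|)/b_j ,$$

where $|e|$ is the vector of moduli. The integers $m_j$ and the positive rationals $b_j$ are counted as part of the input.

Take a Boolean formula with $C$ clauses, each of exactly three literals, repetitions being allowed. Let $V\le3C$ variables occur in it. For an integer $s\ge1$, put $\beta=1+1/s$ and

$$\theta_j=\beta^{-j},\qquad \Delta_j=\theta_j/(4s),\qquad w_j=\lceil\beta^{2j}\rceil,\qquad j=1,\dots,C .$$

The intervals $[\theta_j-\Delta_j,\theta_j+\Delta_j]$ are disjoint, lie in $(0,1)$, and move to the left as $j$ increases. We say that the numbers in the $j$th interval have *level* $j$.

For each variable we form three multisets $U$, $U^0$ and $U^1$. Each occurrence of the variable in clause $j$ contributes $2w_j$ copies of $\theta_j$ to $U$. It makes the same contribution to $U^a$ if the truth value $a\in\{0,1\}$ makes that literal true. Otherwise it contributes to $U^a$ exactly $w_j$ copies of $\theta_j+\Delta_j$ and $w_j$ copies of $\theta_j-\Delta_j$. The data for the variable are, in this order:

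1. a left block, consisting of $U^0$ in increasing order;
2. a middle block, consisting of the negatives of the members of $U$;
3. a right block, consisting of $U^1$ in decreasing order;
4. a separator, with the value $-5$.

Let $\phi$ be the concatenation of these data over all the variables, and let $q=2V-1$. Then

$$(4.2)\qquad C\le n=V+18\sum_jw_j\le39\,C\exp(2C/s).$$

Finally, put

$$m_j=12\sum_{i<j}w_i+6w_j,\qquad b_j=12\sum_{i<j}w_i\theta_i+6w_j\theta_j+2w_j\Delta_j .$$

For a set $K$ of clauses, we define a norm of the form (4.1) by

$$\|e\|_K=\max\Big\{\|e\|_\infty,\ \max_{j\in K}\,t_{m_j}(|e|)/b_j\Big\}.$$

**Lemma 5.** (i) *If some assignment satisfies all the clauses in $K$, then $\|\phi-y\|_K\le1$ for some $y\in S$.*

(ii) *With every $y\in S$ such that $\|\phi-y\|_\infty<2$ one can associate an assignment, independent of $K$, with the following property. If it falsifies a clause in $K$, then $\|\phi-y\|_K\ge1+1/(192s^2)$.*

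*Proof.* (i) For a variable with the value $a$, put $y=0$ on its middle block and on its block $U^a$. Put $y=\phi$ elsewhere. On the data of each variable, $y$ first increases and then decreases to the separator, so $y\in S$.

The nonzero absolute errors are the members of the multisets $U$ and $U^a$, and all are less than one. Of these, $12w_j$ have level $j$, and their sum is $12w_j\theta_j$. If clause $j$ has $f$ false literals, then the largest $6w_j$ errors of level $j$ have the sum $6w_j\theta_j+fw_j\Delta_j$. For $j\in K$ we have $f\le2$, and hence $t_{m_j}(|\phi-y|)\le b_j$.

(ii) Put $e=\phi-y$. We have $y<-3$ at the separators and $y>-3$ elsewhere, which already forces $2V-1$ sign changes. Suppose that, for some variable, a value of $y$ in the middle block were less than a value in the left block and also less than a value in the right block. This would force two more sign changes, contrary to $y\in S$. Hence each variable has a truth value $a$ such that no value of $y$ on its block $U^a$ exceeds any value of $y$ on its middle block. These truth values form the assignment. For $k$ in the block $U^a$ and $k'$ in the middle block,

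$$(4.3)\qquad |e_k|+|e_{k'}|\ge e_k-e_{k'}\ge\phi_k-\phi_{k'}=|\phi_k|+|\phi_{k'}| .$$

Suppose that clause $j$ is falsified. For each variable, select from the block $U^a$ all entries of level less than $j$ and all entries equal to $\theta_j+\Delta_j$. Select from the middle block all entries whose moduli have level less than $j$, and also $w_j$ entries equal to $-\theta_j$ for each occurrence of the variable in clause $j$. The two selections have the same size, so they can be paired. Altogether $m_j$ positions are selected, and (4.3) gives

$$t_{m_j}(|e|)\ge12\sum_{i<j}w_i\theta_i+6w_j\theta_j+3w_j\Delta_j=b_j+w_j\Delta_j .$$

The assertion follows, because $w_j\Delta_j\ge\beta^j/(4s)$ and

$$b_j\le12\sum_{i\le j}w_i\theta_i\le24\sum_{i\le j}\beta^i\le48s\beta^j .\qquad\square$$

We use the Exponential Time Hypothesis in the following form, which is equivalent to the usual one by [12]: there is a $\lambda>0$ such that no deterministic algorithm decides the satisfiability of formulas with $C$ clauses of three literals in time $O(2^{\lambda C})$.

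**Theorem 3.** *Consider problem (1.2) with $r=1$, $x_i=i$ and a norm of the form (4.1), and let $B$ be the binary length of the input.*

(i) *It is NP-hard to solve the problem to within a factor $1+1/(200n^2)$. Hence, unless $\mathrm P=\mathrm{NP}$, it has neither an exact polynomial algorithm nor an approximation scheme whose time is polynomial in $B$ and $1/\varepsilon$.*

(ii) *Under the Exponential Time Hypothesis there is a $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no deterministic algorithm achieves the factor $1+\varepsilon$ in time $O(B^{c/\sqrt\varepsilon})$.*

(iii) *For every $\varepsilon\in(0,1/200]$ and infinitely many $n$, there are $\phi$ and $q$ for which any list with the property of Corollary 1 has at least $n^{1/(240\sqrt\varepsilon)}$ members. This assertion is unconditional.*

*Proof.* For the first two assertions let $K$ contain all the clauses. By Lemma 5, the least error is at most one if the formula is satisfiable, and it is at least $1+1/(192s^2)$ otherwise.

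For (i), take $s=C$. By (4.2), $C\le n=O(C)$, and all the numbers have binary length polynomial in $C$. Thus the reduction takes polynomial time.

For (ii) and (iii), take $s=\lfloor(200\varepsilon)^{-1/2}\rfloor$. Then $\varepsilon<1/(192s^2)$ and $s\ge1/(29\sqrt\varepsilon)$. For fixed $\varepsilon$, (4.2) gives

$$B\le C^{O(1)}\exp(58C\sqrt\varepsilon).$$

Let $\sqrt\varepsilon\le c$. An algorithm as in (ii), together with the construction of the data and the evaluation of the norm, would decide satisfiability in time $\exp(O(cC))$ times a polynomial in $C$. The constant in the exponential is absolute, so this contradicts the hypothesis when $c$ is small enough.

For (iii), take the $C=2V$ clauses $z\vee z\vee z$ and $\neg z\vee\neg z\vee\neg z$, where $z$ runs through $V$ variables. For each assignment, let $K$ be the set of clauses that it satisfies. No other assignment satisfies all of $K$. By Lemma 5(i), the list contains a vector $y$ with $\|\phi-y\|_K\le1+\varepsilon$. By Lemma 5(ii), the assignment associated with $y$ is the given one. Hence the list has at least $2^V$ members. For large $V$, (4.2) gives $n\le\exp(5V/s)$, so that

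$$2^V\ge n^{s/8}\ge n^{1/(240\sqrt\varepsilon)} .\qquad\square$$

Theorem 3 shows that, unless $\mathrm P=\mathrm{NP}$, the exact polynomial methods for separable objectives [7] cannot be extended to all symmetric norms, whereas Corollary 1 provides any fixed accuracy in polynomial time. We leave open whether the factor $\log(1/\varepsilon)$ in the exponent of (3.8) is needed, and whether the dependence on $\rho$ can be removed for all fixed $r$.
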